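# Nearly Exact Lower Envelope of RIP Matrices and Signal-by-Signal Limits of Weighted ℓ_p-Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far guarantees for weighted $\ell_p$ ($0<p\le1$) minimization can be improved when only a restricted isometry constant $\delta_s$ is known. For every real vector $h$, we determine the minimum of $\|Ah\|_2$ over all matrices with $\delta_s(A)\le\delta$, up to a change of the order $s$ by one. The matching examples have Gram matrices that are diagonal plus rank at most two. With the same accuracy, we find for each individual signal, sparse or not, its recovery threshold and the set of errors that noiseless weighted $\ell_p$-minimization can make. With noise, we describe the errors of the feasible points whose objective value is at most that of the signal. The projection matrices of earlier sharpness proofs need not be extremal for individual signals. Finally, for weights given by a support estimate and under a bound on $\delta_{\lceil tk\rceil+1}$ with $t>0$, we compute the best constant, uniform in $k$, in the noiseless error estimate of Ge, Chen and Ng for non-sparse signals.

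**AMS subject classifications:** 94A12, 90C25, 15A63

**Key words:** Compressed sensing, weighted $\ell_p$ minimization, restricted isometry property, extremal matrices, pairwise independence.

## 1 Introduction

Compressed sensing deals with the reconstruction of a signal $x\in\mathbb R^n$ from data

$$y=Ax+e,\qquad \|e\|_2\le\varepsilon, \tag{1.1}$$

where $A$ is a real matrix with $n$ columns. Prior information on $x$ can be used through the weighted $\ell_p$-minimization

$$\min_{z\in\mathbb R^n}\ R(z):=\sum_{i=1}^n w_i|z_i|^p\quad\text{s.t.}\quad\|Az-y\|_2\le\varepsilon, \tag{1.2}$$

where $0<p\le1$ and $w\in[0,1]^n$. Given a support estimate $\tilde T\subseteq[n]$ and $\omega\in[0,1]$, the standard weights are

$$w_i=\omega\quad(i\in\tilde T),\qquad w_i=1\quad(i\notin\tilde T). \tag{1.3}$$

Most guarantees for (1.2) rest on the restricted isometry property (RIP) of Candès and Tao [4].

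**Definition 1.1.** For an integer $s\ge1$, the constant $\delta_s=\delta_s(A)$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$ whenever $z$ has at most $s$ nonzero entries. A non-integer order is rounded up.

For $\ell_1$-minimization, the sharp bounds on $\delta_{tk}$ are due to Cai and Zhang [3] and Zhang and Li [18]. R. Y. Zhang [20] recently extended them to the LASSO with the optimal error rate. For $p<1$, see [17, 19], and for weighted problems, see [5, 7–9, 11].

Ge, Chen and Ng [10] treated non-sparse signals. Let $T$ index $k$ largest entries of $x$ in magnitude, and write

$$|\tilde T|=\rho k,\qquad|\tilde T\cap T|=\alpha\rho k,\qquad \sigma=R(x_{T^c})=\omega\|x_{T^c}\|_p^p+(1-\omega)\|x_{\tilde T^c\cap T^c}\|_p^p. \tag{1.4}$$

Put $d=1$ if $\omega=1$, and $d=1+\max\{0,1-2\alpha\}\rho$ otherwise. For $t>d$ and $\delta_{tk}$ below an explicit bound, Theorems 3.3–3.5 of [10] state that a minimizer $\hat x$ satisfies

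$$\|\hat x-x\|_2\le C_1\varepsilon+C_2\,k^{\frac12-\frac1p}\sigma^{\frac1p}. \tag{1.5}$$

Their constants are explicit, and $C_2\ge2^{1/p}d^{1/2-1/p}$.

The proofs in [10] restrict the error $h=\hat x-x$ by a cone constraint. They then bound $\|Ah\|_2$ from below by an identity from [3] with two free scalars. This step brings in a second constant $\delta_{2(t-d)k}$, and it is not clear how much it loses. On the other side, the usual counterexamples [2, 3, 6] are multiples of the projection $I-hh^T/\|h\|_2^2$. Traonmilin, Gribonval and Vaiter [16] introduced the sharp RIP constant of a general regularizer. Having no expression for it, they worked with upper and lower bounds.

We close this gap for every vector $h$, up to one index in the order. The two scalars are replaced by parameters that vary from coordinate to coordinate, and we construct matrices showing that the resulting inequalities are essentially all that the RIP implies about $\|Ah\|_2$ from below. This gives the limits of (1.2) for each signal, and the best constant $C_2$ in the noiseless case.

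Several ideas come from earlier work. Averaging over random sparse vectors is Maurey's method. It was used to pass from sparse to general vectors by Rudelson and Zhou [14] and by Oliveira [12], who also keeps track of the diagonal of $A^TA$. Comparing two averages whose means differ by a multiple of $h$ is the idea of [3]. Convex optimization over $A^TA$ was used in [21] for nonconvex matrix recovery. The new ingredients are a sampling lemma and the rank-two construction.

Section 2 recalls three lemmas. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2 Preliminaries

We write $h_S$ for the vector that equals $h$ on $S$ and vanishes elsewhere. We put $a_+=\max\{a,0\}$ and $0/0=0$. For $0<\delta<1$, let

$$r=\frac{1-\delta}{1+\delta},\qquad\tau=1-r,\qquad P_s=\Big\{\pi\in[0,1]^n:\sum_i\pi_i\le s\Big\}.$$

The first lemma is the usual cone constraint, cf. [7, 11]. It follows from $R(x+h)\ge R(x_T)-R(h_T)+R(h_{T^c})-R(x_{T^c})$.

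**Lemma 2.1.** *If $R(x+h)\le R(x)$, then $R(h_{T^c})-R(h_T)\le2R(x_{T^c})$ for every $T\subseteq[n]$.*

The second is a special case of [2, Lemma 4.1], also stated as [10, Lemma 2.5].

**Lemma 2.2.** *For every integer $s\ge2$, $\delta_{s+1}\le(1+2/s)\delta_s$.*

The third is the minimax theorem.

**Lemma 2.3** ([15]). *Let $\mathcal Y$ and $\mathcal Z$ be nonempty convex subsets of Euclidean spaces, with $\mathcal Z$ compact. If $\Phi:\mathcal Y\times\mathcal Z\to\mathbb R$ is continuous, convex on $\mathcal Y$ and concave on $\mathcal Z$, then $\inf_{\mathcal Y}\max_{\mathcal Z}\Phi=\sup_{\mathcal Z}\inf_{\mathcal Y}\Phi$.*

## 3 Main results

Throughout, matrices are real and may have any number of rows.

### 3.1 The lower envelope

Call $(u,V)\in\mathbb R^n\times[0,\infty)^n$ *$s$-admissible* if

$$\sum_{i=1}^n\frac{u_i^2}{u_i^2+V_i}\le s.$$

The $i$th term is a lower bound for the probability that a random variable with mean $u_i$ and variance $V_i$ is nonzero. Let $\mathcal A_s$ be the set of triples $(u,v,V)$ for which both $(u,V)$ and $(v,V)$ are $s$-admissible. Define

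$$\Lambda_s(h,\delta)=\sup\big\{(1-\delta)\|u\|_2^2-(1+\delta)\|v\|_2^2-2\delta\|V\|_1\big\}, \tag{3.1}$$

where the supremum is over $(u,v,V)\in\mathcal A_s$ and $\kappa\in[0,1]$ with $u=\sqrt{1-\kappa}\,h+\sqrt\kappa\,v$. Define also

$$\Delta_s(h)=\sup\left\{\frac{\|u\|_2^2-\|v\|_2^2}{\|u\|_2^2+\|v\|_2^2+2\|V\|_1}:\ (u,v,V)\in\mathcal A_s,\ u-v=h\right\}. \tag{3.2}$$

Then $\Delta_s(0)=0$, and $0<\Delta_s(h)\le1$ for $h\ne0$.

**Theorem 3.1.** *Let $h\in\mathbb R^n$, let $s\ge1$ be an integer, and let $0<\delta<1$.*

(I) *Every $A$ with $\delta_{s+1}(A)\le\delta$ satisfies $\|Ah\|_2^2\ge\Lambda_s(h,\delta)$.*

(II) *Some $A$ with $\delta_s(A)\le\delta$ satisfies $\|Ah\|_2^2\le\Lambda_s(h,\delta)$. It can be chosen so that*

$$A^TA=D+f_1f_1^T-f_2f_2^T, \tag{3.3}$$

*where $f_1,f_2\in\mathbb R^n$ and $D$ is diagonal with entries in $[1-\delta,1+\delta]$.*

*In particular, for $s\ge2$,*

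$$\Lambda_{s-1}(h,\delta)\le\min_{\delta_s(A)\le\delta}\|Ah\|_2^2\le\Lambda_s(h,\delta). \tag{3.4}$$

The proof is given in Section 4.2. For null vectors the theorem takes the following form, proved in Section 4.3.

**Corollary 3.1.** *Let $h\ne0$ and $s\ge1$. Every matrix $A$ satisfies*

$$\|Ah\|_2\ge\frac{\Delta_s(h)-\delta_{s+1}}{2\sqrt{1+\delta_{s+1}}}\,\|h\|_2. \tag{3.5}$$

*If $\Delta_s(h)<1$, there is $A\in\mathbb R^{(n-1)\times n}$ with $\ker A=\mathbb Rh$ and $\delta_s(A)\le\Delta_s(h)$. For $s\ge2$,*

$$\frac{s}{s+2}\,\Delta_s(h)\le\inf_{Ah=0}\delta_s(A)\le\Delta_s(h). \tag{3.6}$$

**Remark 3.1.** The minimum in (3.4) is a semidefinite program with constraints for each of the $\binom ns$ supports. The proof shows that (3.4) also holds with $\Lambda$ replaced by the value of the convex program (4.6), which has $3n$ variables and produces the matrix (3.3).

The extra index cannot always be removed. For $h=(1,-1)^T$ and $A=(1\ \ 1)$, we have $Ah=0$ and $\delta_1(A)=0<\Delta_1(h)$.

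**Remark 3.2.** Projections can be as far from optimal as possible. Fix $s$ and let $h=(1,N^{-3/4},\dots,N^{-3/4})\in\mathbb R^{N+1}$. Lemma 4.4(ii) below gives $\Delta_s(h)\to0$ as $N\to\infty$. The first two columns of $I-hh^T/\|h\|_2^2$ have norms tending to $0$ and $1$. Hence every multiple of this projection has $\delta_s\ge1-o(1)$.

### 3.2 Noiseless case

For $x\in\mathbb R^n$, put

$$\mathcal D(x)=\{h:R(x+h)\le R(x)\},\qquad\mathcal M(x)=\{h:R(x+h)\le R(x+\lambda h)\text{ for all }\lambda\in\mathbb R\},$$

and let $\delta_s^*(x)=\inf\{\Delta_s(h):0\ne h\in\mathcal D(x)\}$, with $\inf\emptyset=1$.

**Theorem 3.2.** *Let $x\in\mathbb R^n$, $w\in[0,1]^n$, $0<p\le1$, $s\ge2$ and $\varepsilon=0$.*

(I) *If $\delta_{s+1}(A)<\delta_s^*(x)$, and in particular if $\delta_s(A)<\frac s{s+2}\delta_s^*(x)$, then $x$ is the unique minimizer of (1.2). For every $\delta\in(\delta_s^*(x),1)$, this conclusion fails for some $A$ with $\delta_s(A)\le\delta$.*

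(II) *For $0<\delta<1$, let $\mathcal E$ be the set of all errors $\hat x-x$, where $\hat x$ is a minimizer of (1.2) for some $A$ with $\delta_s(A)\le\delta$. Then*

$$\{h\in\mathcal M(x):\Delta_s(h)\le\delta\}\subseteq\mathcal E\subseteq\{h\in\mathcal M(x):\Delta_{s-1}(h)\le\delta\}.$$

The proof is given in Section 4.4.

**Remark 3.3.** The proof uses no property of $R$. With $s=2k$, the infimum of $\delta_s^*(x)$ over real $k$-sparse signals therefore gives the sharp RIP constant of [16] within a factor $1+1/k$, for any regularizer.

**Remark 3.4.** The failure in (I) also occurs with few rows. For $\eta>0$, multiply $A$ on the left by a normalized Gaussian matrix with $O_\eta(s\log(en/s))$ rows. This keeps the null vector. By the covering argument of [1], it increases $\delta_s$ by at most $\eta$ with high probability.

### 3.3 Noisy or non-sparse signal case

Call $\hat x$ a *candidate* if it is feasible for (1.2) and $R(\hat x)\le R(x)$. Every minimizer is a candidate, and these are the only properties of a minimizer used in [10]. The next theorem gives the limit of all arguments of this kind.

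**Theorem 3.3.** *Let $x\in\mathbb R^n$, $w\in[0,1]^n$, $0<p\le1$, $s\ge2$, $0<\delta<1$ and $\varepsilon\ge0$. Let $\mathcal E_\varepsilon$ be the set of all $\hat x-x$, where $\hat x$ is a candidate for some $A$ and $e$ with $\delta_s(A)\le\delta$ and $\|e\|_2\le\varepsilon$. Then*

$$\{h\in\mathcal D(x):\Lambda_s(h,\delta)\le4\varepsilon^2\}\subseteq\mathcal E_\varepsilon\subseteq\{h\in\mathcal D(x):\Lambda_{s-1}(h,\delta)\le4\varepsilon^2\}.$$

The proof is given in Section 4.4.

We next take the worst case over all signals. Fix $t>0$, $0<\delta<1$, $0<p\le1$, $\omega,\alpha\in[0,1]$ and $\rho\ge0$ with $\alpha\rho\le1$. For $z\in[1,\infty)^2\times[0,\infty)$, put

$$\begin{aligned}F(z)&=\alpha\rho z_1^2+(1-\alpha\rho)z_2^2+z_3,\\ H(z)&=\omega z_3+(1-\omega)\big(z_3-(1-\alpha)\rho\big)_+-\omega\alpha\rho z_1^p-(1-\alpha\rho)z_2^p.\end{aligned}$$

Let $\Omega$ be the set of such $z$ with $1+z_3-t\ge rF(z)$, and define

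$$\gamma=\inf_{z\in\Omega}\frac{H(z)}{F(z)^{p/2}},\qquad C_*=\begin{cases}(2/\gamma)^{1/p},&\gamma>0,\\ \infty,&\gamma\le0.\end{cases}$$

**Theorem 3.4.** *Use the weights (1.3) and the notation (1.4), and let $s=\lceil tk\rceil$.*

(I) *Suppose $\gamma>0$. If $\varepsilon=0$ and $\delta_{s+1}(A)\le\delta$, then every candidate satisfies*

$$\|\hat x-x\|_2\le C_*\,k^{\frac12-\frac1p}\sigma^{\frac1p}. \tag{3.7}$$

*If $\varepsilon\ge0$ and $\delta_{s+1}(A)<\delta$, then every candidate satisfies*

$$\|\hat x-x\|_2\le\max\left\{\frac{4\sqrt{1+\delta_{s+1}}}{\delta-\delta_{s+1}}\,\varepsilon,\ C_*\,k^{\frac12-\frac1p}\sigma^{\frac1p}\right\}. \tag{3.8}$$

(II) *Suppose $\rho$ and $\alpha\rho$ are rational, and let $0<C<C_*$. For arbitrarily large $k$, there are $n$, $x$, $\tilde T$ and $A$ with $\delta_{s+1}(A)\le\delta$ such that a minimizer of (1.2) with $\varepsilon=0$ satisfies $\|\hat x-x\|_2>Ck^{1/2-1/p}\sigma^{1/p}$.*

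The proof is given in Section 4.5. The examples in (II) also have $\delta_{tk}\le\delta$, and Lemma 2.2 turns (I) into a statement on $\delta_{tk}$ when $s\ge2$.

**Remark 3.5.** Let $\delta\to0$ with the other parameters fixed. On $\Omega$ we have $z_3\ge t/\tau-1$, with equality possible at $z_1=z_2=1$. Both $F$ and $H$ equal $z_3(1+O(\delta))$ there. Hence

$$C_*=2^{\frac1p}\Big(\frac{2\delta}t\Big)^{\frac1p-\frac12}(1+O(\delta)).$$

The constant $C_2$ in (1.5) therefore exceeds $C_*$ by a factor of at least $(t/(2d\delta))^{1/p-1/2}(1+O(\delta))$.

**Remark 3.6.** Since $H/F^{p/2}\to\infty$ as $z\to\infty$ in $\Omega$, the constant $C_*$ is finite exactly when $H>0$ on $\Omega$. For example, take $p=\alpha=1/2$, $\rho=1$, $\omega=0$ and $t=2$. The condition becomes $r>\max_{\zeta\ge1}(\zeta-1)/(\zeta^4+\zeta+2)$, that is, $\delta<0.888\ldots$. The condition in [10] is $\delta_{2k}<0.857\ldots$.

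Projections suffice for Theorem 3.4(II), because there the signal can be chosen to suit the matrix. They do not suffice for a given signal.

**Proposition 3.1.** *Let $\omega=0$, $\tilde T=T$, $1\le|T|=k<s$, $n=k+2N$ and $\varepsilon=0$. Outside $T$, let $x$ have $N$ entries equal to $1/N$ and $N$ zero entries. Suppose $\delta<1$ and $\delta_0:=\delta-s/N>0$.*

(I) *For some $A$ with $\delta_s(A)\le\delta$, a minimizer of (1.2) satisfies*

$$\|\hat x-x\|_2\ge\frac{2\delta_0}{\sqrt{(1-\delta_0^2)s}}.$$

(II) *If $A$ is a multiple of the orthogonal projection onto a hyperplane and $\delta_s(A)\le\delta$, then every minimizer satisfies*

$$\|\hat x-x\|_2\le\frac1{\sqrt r}\left(\frac{N^{1/p-1}}{2\sqrt{s-k}}+\frac1{\sqrt N}\right).$$

The proof is given in Section 4.6. For $p=1$ and $N\to\infty$, the ratio of the two bounds tends to $4\delta\sqrt{1-k/s}/(1+\delta)$. This exceeds $1$ when $\delta>1/3$ and $s/k$ is large, and it can be arbitrarily close to $2$. For fixed large $N$, the gap persists for $p<1$ close to $1$.

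## 4 Proofs of main results

### 4.1 Some auxiliary estimates

We begin with the sampling lemma. Extremal problems for pairwise independent events are studied in [13] and the references there. We have not found the following statement in the literature.

**Lemma 4.1.** *Let $s\ge1$ be an integer and $\pi\in P_s$. There is a random set $S\subseteq[n]$ with $|S|\le s+1$ such that $\mathbb P(i\in S)=\pi_i$ and $\mathbb P(i,j\in S)=\pi_i\pi_j$ for $i\ne j$.*

*Proof.* By the separation theorem, it suffices to prove the following. If

$$f(\xi)=c+\sum_ic_i\xi_i+q(\xi),\qquad q(\xi)=\sum_{i<j}c_{ij}\xi_i\xi_j,$$

satisfies $f(\mathbf 1_S)\ge0$ whenever $|S|\le s+1$, then $f\ge0$ on $P_s$.

**Step 1: Reduction.** Let $\pi$ now be a minimizer of $f$ on $P_s$ with the fewest coordinates in $(0,1)$. If there are none, then $f(\pi)\ge0$. Otherwise $\sum_i\pi_i=s$. Indeed, $f$ is affine in each coordinate, so if the sum were smaller, a fractional coordinate could be moved to $0$ without changing $f$.

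Fix the coordinates that equal $0$ or $1$, and reduce $n$ and $s$ accordingly. We may then assume $\pi\in(0,1)^n$ and $1\le\sum_i\pi_i=s\le n-1$. Minimality gives $\nabla f(\pi)=\lambda\mathbf 1$ for some $\lambda$, and $q\ge0$ on the hyperplane $\sum_i\xi_i=0$.

The form $q(\xi-(\sum_i\xi_i)\pi/s)$ is therefore positive semidefinite and vanishes at $\pi$. Write it as $\|\sum_i\xi_ib_i\|_2^2$, where the vectors $b_i$ satisfy $\sum_i\pi_ib_i=0$. It differs from $q(\xi)$ by $\sum_i\xi_i$ times a linear form. Since $q$ vanishes at the standard basis vectors,

$$q(\xi)=\Big\|\sum_i\xi_ib_i\Big\|_2^2-\Big(\sum_i\xi_i\Big)\sum_i\xi_i\|b_i\|_2^2.$$

We have $f(\xi)=f(\pi)+\lambda(\sum_i\xi_i-s)+q(\xi-\pi)$. For $|S|=s+1$ and $Y=\sum_{i\in S}b_i$, this gives

$$0\le f(0)+sf(\mathbf 1_S)=(s+1)f(\pi)+s\Big(\|Y\|_2^2-\sum_{i\in S}\|b_i\|_2^2\Big). \tag{4.1}$$

**Step 2: Choice of $S$.** Choose $S$ of size $s+1$ to minimize the last bracket. Exchanging $i\in S$ with $j\notin S$ shows that $\langle b_j-b_i,Y-b_i\rangle\ge0$. Put

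$$\beta=\sum_{j\notin S}\pi_j,\qquad Z=\sum_{i\in S}(1-\pi_i)b_i.$$

Then $\sum_{i\in S}(1-\pi_i)=1+\beta$ and $\sum_{j\notin S}\pi_jb_j=Z-Y$. Multiplying the exchange inequalities by $(1-\pi_i)\pi_j$ and summing, we get

$$\|Y-Z\|_2^2+\beta\|Y\|_2^2\le\beta\sum_{i\in S}(1-\pi_i)\|b_i\|_2^2.$$

If $\beta>0$, it follows that $\|Y\|_2^2\le\sum_{i\in S}\|b_i\|_2^2$. If $\beta=0$, then $Y=Z$ is a convex combination of the $b_i$, and the same bound holds. Now (4.1) gives $f(\pi)\ge0$. ∎

**Lemma 4.2.** *Let $A$ have columns $A_i$ and $\delta_{s+1}(A)\le\delta$, where $\delta\ge0$. If $(u,V)$ is $s$-admissible, then*

$$(1-\delta)(\|u\|_2^2+\|V\|_1)\le\|Au\|_2^2+\sum_iV_i\|A_i\|_2^2\le(1+\delta)(\|u\|_2^2+\|V\|_1). \tag{4.2}$$

*Consequently, for $(u,v,V)\in\mathcal A_s$,*

$$\|Au\|_2^2-\|Av\|_2^2\ge(1-\delta)\|u\|_2^2-(1+\delta)\|v\|_2^2-2\delta\|V\|_1. \tag{4.3}$$

*Proof.* Apply Lemma 4.1 with $\pi_i=u_i^2/(u_i^2+V_i)$. Let $X_i=u_i/\pi_i$ for $i\in S$, and $X_i=0$ otherwise. Then $X$ is $(s+1)$-sparse and $\mathbb EXX^T=uu^T+\operatorname{diag}(V_{\operatorname{supp}u})$.

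Average the RIP inequalities for $X$. For each $i$ with $u_i=0$, add $V_i$ times the inequalities $1-\delta\le\|A_i\|_2^2\le1+\delta$. This gives (4.2). Subtracting the upper bound for $v$ from the lower bound for $u$ gives (4.3). ∎

The next lemma supplies the rank-two part of (3.3).

**Lemma 4.3.** *Let $a,b,h\in\mathbb R^n$ and $n_1,n_2,n_3>0$. Put*

$$\psi(\kappa)=(1-\kappa)(2\langle a,h\rangle-n_1)+\kappa(2\langle b,h\rangle-n_2)-\kappa(1-\kappa)n_3.$$

*There is a quadratic form $Q$, a difference of two squares of linear forms, such that $Q(h)\ge\min_{[0,1]}\psi$ and, for all $\xi\in\mathbb R^n$,*

$$-\frac{\langle a-b,\xi\rangle^2}{n_3}\le Q(\xi)\le\min\left\{\frac{\langle a,\xi\rangle^2}{n_1},\frac{\langle b,\xi\rangle^2}{n_2}\right\}.$$

*Proof.* The function $\psi$ is a strictly convex quadratic. If $\psi'(0)>0$, increase $n_2$ until $\psi'(0)=0$. If $\psi'(1)<0$, increase $n_1$ until $\psi'(1)=0$. This leaves $\min_{[0,1]}\psi$ unchanged and strengthens the required bounds. So we may assume $\psi'(\kappa_0)=0$ for some $\kappa_0\in[0,1]$.

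Let $\Gamma$ be the symmetric $2\times2$ matrix with diagonal entries $n_1,n_2$ and off-diagonal entry $(n_1+n_2+n_3)/2$. Then $\det\Gamma<0$. For $\lambda,\zeta\in\mathbb R^2$, the Gram determinant of $\Gamma\lambda$ and $\zeta$ with respect to $\Gamma^{-1}$ is thus nonpositive, that is,

$$(\lambda^T\Gamma\lambda)(\zeta^T\Gamma^{-1}\zeta)\le\langle\lambda,\zeta\rangle^2. \tag{4.4}$$

Set $\ell(\xi)=(\langle a,\xi\rangle,\langle b,\xi\rangle)^T$ and $Q(\xi)=\ell(\xi)^T\Gamma^{-1}\ell(\xi)$. For $\lambda=(1,0)$, $(0,1)$ and $(1,-1)$, the number $\lambda^T\Gamma\lambda$ equals $n_1$, $n_2$ and $-n_3$. So (4.4) gives the three bounds on $Q$.

For $\lambda_0=(1-\kappa_0,\kappa_0)$, we have $\psi(\kappa_0)=2\langle\lambda_0,\ell(h)\rangle-\lambda_0^T\Gamma\lambda_0$. The equation $\psi'(\kappa_0)=0$ says that $\zeta=\ell(h)-\Gamma\lambda_0$ is orthogonal to $(1,-1)$. Hence (4.4) with $\lambda=(1,-1)$ gives $Q(h)-\psi(\kappa_0)=\zeta^T\Gamma^{-1}\zeta\ge0$. ∎

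Finally, we record two explicit estimates involving $\Delta_s$.

**Lemma 4.4.** *Let $h\ne0$.*

(i) *If $\Delta_s(h)\le\delta<1$, there is $\theta>0$ such that*

$$s\theta^2+\sum_i(h_i^2-\theta^2)_+\le\tau\sum_i|h_i|\max\{\theta,|h_i|\}. \tag{4.5}$$

(ii) *If $I,J$ partition $[n]$ and $h_J\ne0$, then*

$$\Delta_s(h)\le\frac{\|h_I\|_2}{\sqrt{\|h_I\|_2^2+\|h_J\|_1^2/s}}+\frac{2s\|h_J\|_\infty}{\|h_J\|_1}.$$

*Proof.* (i) We may assume $h\ge0$. It has more than $s$ nonzero entries, since otherwise the triple $(h,0,0)$ gives $\Delta_s(h)=1$. Choose $\theta>0$ and $\pi$ with $\sum_i\pi_i=s$ and

$$\pi_i=1\ \ (h_i>\theta),\qquad\pi_i\in[\tau/2,1]\ \ (h_i=\theta),\qquad\pi_i=\frac{\tau h_i}{2\theta}\ \ (h_i<\theta).$$

This is possible because the sum decreases from $|\operatorname{supp}h|$ to $0$ as $\theta$ increases, and the free values fill its jumps. Rescale so that $\theta=1$, and put

$$m_i=\max\{1,h_i\},\qquad u_i=\frac{\pi_im_i}\tau,\qquad V_i=\frac{\pi_i(1-\pi_i)m_i^2}{\tau^2},\qquad v=u-h.$$

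Then $u_i^2/(u_i^2+V_i)=\pi_i$. Also $u_i\ge h_i/2$, so $|v_i|\le u_i$ and $(u,v,V)\in\mathcal A_s$. The hypothesis gives $r(\|u\|_2^2+\|V\|_1)\le\|v\|_2^2+\|V\|_1$. Multiplying by $\tau$ and using $\sum_i\pi_i=s$, we obtain

$$s\le\sum_i\big[\pi_i(m_i^2-2m_ih_i+1)+\tau h_i^2\big].$$

In each of the three cases, the summand equals $\tau h_im_i-(h_i^2-1)_+$. This is (4.5).

(ii) Let $(u,v,V)$ be as in (3.2), let $\Sigma$ be the denominator there, and put $z=u+v$. By admissibility and the Cauchy–Schwarz inequality, $\|u_J\|_1^2\le s\sum_{i\in J}(u_i^2+V_i)$, and likewise for $v$. With $B=\|u_J\|_1+\|v_J\|_1$, it follows that

$$2\Sigma\ge\|z_I\|_2^2+\|h_I\|_2^2+B^2/s.$$

Since $B\ge\max\{\|h_J\|_1,\|z_J\|_1\}$, we get

$$\Sigma\ge\|z_I\|_2\sqrt{\|h_I\|_2^2+\|h_J\|_1^2/s},\qquad\Sigma\ge\frac{\|z_J\|_1\|h_J\|_1}{2s}.$$

The numerator in (3.2) is $\langle z,h\rangle\le\|z_I\|_2\|h_I\|_2+\|z_J\|_1\|h_J\|_\infty$, and the claim follows. ∎

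### 4.2 Proof of Theorem 3.1

*Proof.* If $u=\sqrt{1-\kappa}\,h+\sqrt\kappa\,v$, then $\|Au\|_2^2\le\|Ah\|_2^2+\|Av\|_2^2$. So (I) follows from (4.3).

For (II), write $L=1-\delta$ and $U=1+\delta$. Let

$$\mathcal Y=(L,U)^n\times\mathbb R^n\times\mathbb R^n,\qquad\mathcal Z=\{(\kappa,\mu,\nu):0\le\kappa\le1,\ \mu\in(1-\kappa)P_s,\ \nu\in\kappa(1-\kappa)P_s\}.$$

The set $\mathcal Z$ is compact with nonempty interior. It is convex because $\kappa(1-\kappa)$ is concave. For $(g,a,b)\in\mathcal Y$ and $(\kappa,\mu,\nu)\in\mathcal Z$, define

$$\Phi=\sum_i\left[g_ih_i^2-2(1-\kappa)a_ih_i-2\kappa b_ih_i+\frac{\mu_ia_i^2}{g_i-L}+\frac{\kappa b_i^2}{g_i}+\frac{\nu_i(a_i-b_i)^2}{U-g_i}\right].$$

This function is convex on $\mathcal Y$ and affine on $\mathcal Z$. Put

$$\Phi_*=\inf_{\mathcal Y}\max_{\mathcal Z}\Phi. \tag{4.6}$$

**Step 1: There is a matrix of the form (3.3) with $\delta_s(A)\le\delta$ and $\|Ah\|_2^2\le\Phi_*$.** Fix $(g,a,b)\in\mathcal Y$ and $\eta>0$. Apply Lemma 4.3 with

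$$n_1=\eta+\max_{\pi\in P_s}\sum_i\frac{\pi_ia_i^2}{g_i-L},\qquad n_2=\eta+\sum_i\frac{b_i^2}{g_i},\qquad n_3=\eta+\max_{\pi\in P_s}\sum_i\frac{\pi_i(a_i-b_i)^2}{U-g_i},$$

and set $G(\xi)=\sum_ig_i\xi_i^2-Q(\xi)$. The Cauchy–Schwarz inequality gives $\langle b,\xi\rangle^2\le n_2\sum_ig_i\xi_i^2$ for all $\xi$, so $G$ is positive semidefinite. For $s$-sparse $\xi$, it gives

$$\langle a,\xi\rangle^2\le n_1\sum_i(g_i-L)\xi_i^2,\qquad\langle a-b,\xi\rangle^2\le n_3\sum_i(U-g_i)\xi_i^2.$$

Hence $L\|\xi\|_2^2\le G(\xi)\le U\|\xi\|_2^2$ for such $\xi$. Moreover,

$$G(h)\le\sum_ig_ih_i^2-\min_{[0,1]}\psi\le\max_{\mathcal Z}\Phi+2\eta.$$

Now take a minimizing sequence in (4.6) and let $\eta\to0$. The matrices of the forms $G$ are positive semidefinite with diagonal at most $U$. So $g$, $G$ and $Q$ converge along a subsequence. The limit of $Q$ still has at most one positive and at most one negative eigenvalue. We take for $A$ the square root of the limit of $G$.

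**Step 2: $\Phi_*\le\Lambda_s(h,\delta)$.** By Lemma 2.3, $\Phi_*=\sup_{\mathcal Z}\varphi$, where $\varphi=\inf_{\mathcal Y}\Phi$. The function $\varphi$ is concave, and the computation below shows that it is finite in the interior of $\mathcal Z$. Its supremum may therefore be taken over the interior.

Fix an interior point. Then $0<\kappa<1$, $\mu=(1-\kappa)\pi$ and $\nu=\kappa(1-\kappa)\pi'$, where $\pi,\pi'\in P_s$ have positive entries. The infimum over $\mathcal Y$ splits over the coordinates, so we drop the index $i$. The last term of $\Phi$ equals

$$\max_{z\in\mathbb R}\ \kappa(1-\kappa)\Big[-2z(a-b)-\frac{(U-g)z^2}{\pi'}\Big].$$

For fixed $g$, we thus have a quadratic that is strictly convex in $(a,b)$ and strictly concave in $z$. We may minimize over $(a,b)$ first, and the result is $\max_zW(g,z)$, where

$$W(g,z)=gh^2-\kappa g\big(h-(1-\kappa)z\big)^2-\frac{(g-L)u^2}\pi-\frac{(U-g)v^2}{\pi'},$$

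$$u=\sqrt{1-\kappa}\,(h+\kappa z),\qquad v=\sqrt{\kappa(1-\kappa)}\,z.$$

Note that $u=\sqrt{1-\kappa}\,h+\sqrt\kappa\,v$ and $h^2-\kappa(h-(1-\kappa)z)^2=u^2-v^2$. With $V'=u^2(1/\pi-1)$ and $V''=v^2(1/\pi'-1)$, we obtain

$$W(g,z)=Lu^2-Uv^2-(g-L)V'-(U-g)V''.$$

The function $W$ is affine in $g$. By its first expression, it is strongly concave in $z$, uniformly for $g\in[L,U]$. So $\max_zW$ is continuous on $[L,U]$, and Lemma 2.3 applied to $-W$ gives

$$\inf_{L<g<U}\max_zW=\max_z\min_{L\le g\le U}W=\max_z\big[Lu^2-Uv^2-2\delta\max\{V',V''\}\big].$$

Take a maximizing $z$ in each coordinate, and put $V_i=\max\{V_i',V_i''\}$. Then $u_i^2/(u_i^2+V_i)\le\pi_i$ and $v_i^2/(v_i^2+V_i)\le\pi_i'$. Hence $(u,v,V)\in\mathcal A_s$, and

$$\varphi=L\|u\|_2^2-U\|v\|_2^2-2\delta\|V\|_1\le\Lambda_s(h,\delta).$$

This proves (II). The minimum in (3.4) exists because the Gram matrices in question form a compact set. ∎

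### 4.3 Proof of Corollary 3.1

*Proof.* Let $(u,v,V)$ be as in (3.2), with denominator $\Sigma$ and quotient $\Delta$. Put $\delta=\delta_{s+1}(A)$. By (4.3) and (4.2),

$$(\Delta-\delta)\Sigma\le\|Au\|_2^2-\|Av\|_2^2=\langle Ah,Au+Av\rangle\le\|Ah\|_2\sqrt{2(1+\delta)\Sigma}.$$

Since $\Sigma\ge\|h\|_2^2/2$, this proves (3.5).

Next let $\delta=\Delta_s(h)<1$. We claim that $\Lambda_s(h,\delta)\le0$. Take $(u,v,V)$ and $\kappa$ as in (3.1). If $\kappa=1$, then $u=v$ and the objective is nonpositive. Otherwise, the triple

$$(u',v',V')=\Big(\frac u{\sqrt{1-\kappa}},\frac{\sqrt\kappa\,v}{\sqrt{1-\kappa}},\frac V{1-\kappa}\Big)$$

lies in $\mathcal A_s$ and has $u'-v'=h$. The objective in (3.1) is at most

$$(1-\kappa)\big[(1-\delta)\|u'\|_2^2-(1+\delta)\|v'\|_2^2-2\delta\|V'\|_1\big],$$

which is nonpositive by (3.2).

Theorem 3.1(II) now gives $A$ with $Ah=0$ and $\delta_s(A)\le\delta$. The matrix (3.3) is positive definite on $f_2^\perp$, so its rank is exactly $n-1$. We may thus choose $A$ with $n-1$ rows and kernel $\mathbb Rh$.

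This gives the upper bound in (3.6) when $\Delta_s(h)<1$, and $A=0$ gives it when $\Delta_s(h)=1$. The lower bound follows from (3.5) and Lemma 2.2. ∎

### 4.4 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* The signal $x$ is the unique minimizer if and only if $\ker A\cap\mathcal D(x)=\{0\}$. So (I) follows from Corollary 3.1 and Lemma 2.2.

If $x+h$ is a minimizer, then $Ah=0$ and the line $x+\mathbb Rh$ is feasible. Hence $h\in\mathcal M(x)$, and $\Delta_{s-1}(h)\le\delta_s(A)$ by (3.5).

Conversely, let $0\ne h\in\mathcal M(x)$ and $\Delta_s(h)\le\delta$. Corollary 3.1 gives $A$ with $\delta_s(A)\le\delta$ whose feasible set is exactly $x+\mathbb Rh$. So $x+h$ is a minimizer. For $h=0$, take $A=I$. ∎

*Proof of Theorem 3.3.* If $x+h$ is a candidate, then $h\in\mathcal D(x)$ and $\|Ah\|_2\le2\varepsilon$. Conversely, these two conditions make $x+h$ a candidate for the noise $e=Ah/2$. Now apply (3.4). ∎

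### 4.5 Proof of Theorem 3.4

*Proof.* **Step 1: The upper bounds.** Suppose $\gamma>0$. We first show that every $h\ne0$ with $\Delta_s(h)\le\delta$ satisfies

$$R(h_{T^c})-R(h_T)\ge\gamma\,k^{1-\frac p2}\|h\|_2^p. \tag{4.7}$$

By homogeneity, we may assume that (4.5) holds with $\theta=1$. Put

$$X=\sum_{i\notin T}(h_i^2-1)_+,\qquad z_3=\frac1k\sum_{i\notin T}\min\{1,|h_i|\}.$$

Let $z_1^2$ and $z_2^2$ be the averages of $\max\{1,h_i^2\}+X/k$ over $T\cap\tilde T$ and $T\setminus\tilde T$, with an empty average taken as $1$. Then

$$kF(z)=k+kz_3+\sum_i(h_i^2-1)_+\ge\sum_i|h_i|\max\{1,|h_i|\}\ge\|h\|_2^2.$$

Together with (4.5) and $s\ge tk$, this gives $t+F(z)-1-z_3\le\tau F(z)$. Thus $z\in\Omega$.

Jensen's inequality gives

$$R(h_T)\le k\big(\omega\alpha\rho z_1^p+(1-\alpha\rho)z_2^p\big).$$

Since $|h_i|^p\ge\min\{1,|h_i|\}$ and $|\tilde T\setminus T|=(1-\alpha)\rho k$, we also have

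$$R(h_{T^c})\ge k\omega z_3+k(1-\omega)\big(z_3-(1-\alpha)\rho\big)_+.$$

So the left side of (4.7) is at least $kH(z)\ge k\gamma F(z)^{p/2}$, and (4.7) follows.

Now let $h=\hat x-x\ne0$ be the error of a candidate. If $\Delta_s(h)\le\delta$, then (4.7) and Lemma 2.1 give $\|h\|_2\le C_*k^{1/2-1/p}\sigma^{1/p}$. By (3.5), this case always occurs when $\varepsilon=0$ and $\delta_{s+1}\le\delta$, which proves (3.7). If instead $\Delta_s(h)>\delta>\delta_{s+1}$, then (3.5) and $\|Ah\|_2\le2\varepsilon$ give the first term in (3.8).

**Step 2: The examples.** Since $C<C_*$, there is $z\in\Omega$ with

$$C^pH(z)_+<2F(z)^{p/2}. \tag{4.8}$$

Increase $z_3$ slightly, and then $z_1$ and $z_2$. We may thus also assume $z_1,z_2>1$ and $1+z_3-t>rF(z)$.

Take $k$ large with $\rho k$ and $\alpha\rho k$ integers. Take $n$ large enough, and choose sets $T,\tilde T$ with $|T|=k$ and the sizes in (1.4). Choose $J\subseteq T^c$ with $|J|=\lfloor z_3k\rfloor$, containing as many indices of $\tilde T\setminus T$ as possible. Let $h$ equal $z_1$ on $T\cap\tilde T$, $z_2$ on $T\setminus\tilde T$, $1$ on $J$, and $0$ elsewhere. Then

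$$\|h\|_2^2=kF(z)+O(1),\qquad R(h_J)-R(h_T)=kH(z)+O(1).$$

Put $A=\sqrt{1+\delta}\,(I-hh^T/\|h\|_2^2)$. For $|S|\le s+1$ and large $k$,

$$\|h_{S^c}\|_2^2\ge k+|J|-s-1\ge r\|h\|_2^2.$$

So a unit vector $\xi$ supported on $S$ satisfies

$$1+\delta\ge\|A\xi\|_2^2\ge(1+\delta)\frac{\|h_{S^c}\|_2^2}{\|h\|_2^2}\ge1-\delta.$$

Hence $\delta_{s+1}(A)\le\delta$.

Let $J'\subseteq J$ be a minimal set with $2R(h_{J'})\ge R(h_J)-R(h_T)$, and put $x=-h_{T\cup J'}$. Then $T$ indexes the $k$ largest entries of $x$, and $\sigma=R(h_{J'})\le kH(z)_+/2+O(1)$. The feasible set is $x+\mathbb Rh$. Since $R(h_{T\cup J'})\ge R(h_{J\setminus J'})$,

$$R(x+\lambda h)=|1-\lambda|^pR(h_{T\cup J'})+|\lambda|^pR(h_{J\setminus J'})\ge R(h_{J\setminus J'})=R(x+h).$$

Thus $x+h$ is a minimizer. By (4.8), $\|h\|_2^p>C^pk^{p/2-1}\sigma$ for large $k$. ∎

### 4.6 Proof of Proposition 3.1

*Proof.* (I) Outside $T$, let $h_i=-1/N$ where $x_i=1/N$, and $h_i=1/N$ where $x_i=0$. Choose any $h_T$ of norm $2\delta_0/\sqrt{(1-\delta_0^2)s}$. Lemma 4.4(ii) with $I=T$ gives $\Delta_s(h)\le\delta_0+s/N=\delta$. Moreover,

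$$R(x+\lambda h)=(|1-\lambda|^p+|\lambda|^p)R(x)\ge R(x+h).$$

So $h\in\mathcal M(x)$, and Theorem 3.2(II) applies.

(II) Let $h=\hat x-x\ne0$. Then $A=c(I-hh^T/\|h\|_2^2)$ for some scalar $c$. Some nonzero $2$-sparse vector is orthogonal to $h$, so $c^2\le1+\delta$. Let $S$ index the $s$ largest entries of $h$ in magnitude. The lower RIP bound for $h_S$ gives $\|h_{S^c}\|_2^2\ge r\|h\|_2^2$.

Let $S'$ consist of $T$ and the indices of the $s-k$ largest entries of $\hat x$ outside $T$. Let $\theta$ be the smallest magnitude among these $s-k$ entries. Then

$$\|\hat x_{S'^c}\|_2^2\le\theta\big(\|\hat x_{T^c}\|_1-(s-k)\theta\big)\le\frac{\|\hat x_{T^c}\|_1^2}{4(s-k)}.$$

We also have $\|\hat x_{T^c}\|_1\le\|\hat x_{T^c}\|_p\le\|x_{T^c}\|_p=N^{1/p-1}$. The claim follows from

$$\|h_{S^c}\|_2\le\|h_{S'^c}\|_2\le\|\hat x_{S'^c}\|_2+N^{-1/2}.$$

∎

## 5 Conclusion

We have determined, up to one index in the order, how small a RIP matrix can make any given vector. This gives the limits of RIP guarantees for weighted $\ell_p$-minimization at each signal. It also gives the best constant, uniform in $k$, in the noiseless estimate for non-sparse signals under a bound on $\delta_{\lceil tk\rceil+1}$.

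Three limitations remain. We do not determine the exact minimum in (3.4). With noise, our lower bounds concern candidates rather than exact minimizers. For a given signal, the worst error is still expressed as an optimization over one vector $h$, which is nonconvex in general.
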